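# The Price of Unknown Signal Strengths in Correlated Two-view Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the correlated spiked Wigner and Wishart models, inference is possible without knowing the two signal strengths whenever the correlation $\rho$ exceeds a threshold $\kappa$ by a fixed margin. We determine how small this margin can be. Write $\rho=\kappa+w\,(c\log n/n)^{1/3}$, where $w$ is an explicit function of the strengths. With known strengths, every $c>0$ permits strong detection and a squared overlap $n^{-1/3+o(1)}$ with the spikes. With unknown strengths, strong detection and consistent estimation of the strengths are possible for $c>3$ and impossible for $c<3$, and the best squared overlap is $n^{-1/3-(3-c)_+/12+o(1)}$. If only one strength is unknown, $3$ is replaced by $1$. The proofs analyze the near-critical posterior directly and use no local law or edge theorem from random matrix theory.

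## 1. Introduction

Two noisy matrices can jointly reveal a signal that neither reveals alone. In the correlated spiked Wigner and Wishart models, the matrices carry rank-one spikes with strengths $\alpha,\beta$ and correlation $\rho$. When both strengths are below the single-view threshold, inference becomes possible once $\rho$ exceeds an explicit value $\kappa(\alpha,\beta)$ [YLS, Li, DHL, YSL].

The best way to combine the views depends on $\alpha$ and $\beta$, and neither strength can be estimated from its own view. Du, Hu and Lepsveridze [DHL] overcame this difficulty by searching over candidate strengths. For each fixed $\varepsilon>0$ and $\rho>\kappa+\varepsilon$, their procedures detect the signal, recover the spikes and estimate the strengths. At this resolution, ignorance of the parameters does not move the threshold.

We ask how small $\varepsilon$ can be, and what is lost when it is smaller. We find a second sharp threshold, at distance of order $(\log n/n)^{1/3}$ above $\kappa$. Between the two thresholds, a statistician who knows the strengths detects the signal with vanishing error. One who does not know them cannot do so, and also loses a power of $n$ in recovery.

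### 1.1. Model and problem formulation

We use the models of [DHL]. The spikes $a,b\in\mathbb R^m$ are jointly Gaussian, each with law $\mathcal N(0,I_m/m)$, and $\mathbb E[ab^\top]=\rho I_m/m$.

**Correlated spiked Wigner model (CSWig).** Here $m=n$ and $\tau=1$. With independent $Z_a,Z_b\sim\mathrm{GOE}(1/n)$, we observe
$$U=\alpha aa^\top+Z_a,\qquad V=\beta bb^\top+Z_b .$$

**Correlated spiked Wishart model (CSWish).** Here $n/m=\tau$ is fixed. With independent $u,v\sim\mathcal N(0,I_n)$ and independent $\mathcal N(0,1/m)$ noise entries, we observe
$$U=\sqrt{\alpha/m}\,ua^\top+Z_a,\qquad V=\sqrt{\beta/m}\,vb^\top+Z_b .$$

Write $\vartheta=(\alpha,\beta)$ and $\theta=(\alpha,\beta,\rho)$. Let $\mathbb P_\theta$ be the planted law, $\mathbb Q$ the pure-noise law, and $L_\theta$ the likelihood ratio of the data. The threshold is given by
$$\kappa^4=\frac{\bar\alpha\bar\beta}{\tau^2\alpha^2\beta^2},\qquad \bar\alpha=1-\tau\alpha^2,\quad \bar\beta=1-\tau\beta^2 .$$

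**Statistical questions.** The strengths lie in a known compact convex set
$$\mathcal E\subset\{0<\alpha,\beta<\tau^{-1/2},\ \kappa<1\}$$
of dimension $d\in\{1,2\}$. Thus $d=2$ when both are unknown, and $d=1$ when, for example, one is known or they are known to be equal. A procedure is *parameter-free* if it uses only $U,V,\mathcal E$ and independent randomness. *Strong detection* means that both error probabilities tend to zero. Estimators of the spikes have norm at most one.

### 1.2. Main results

**Theorem 1.1 (Informal).** *Parameter-free detection and estimation of the strengths become possible at $\rho=\kappa+w\,((2d-1)\log n/n)^{1/3}$. This is also the point at which parameter-free recovery attains the known-parameter exponent.*

To define $w$, put
$$\omega_1=\sqrt{\frac{\bar\beta}{\bar\alpha+\bar\beta}},\quad \omega_2=\sqrt{\frac{\bar\alpha}{\bar\alpha+\bar\beta}},\quad \sigma=\sqrt\tau(\alpha\omega_1+\beta\omega_2),\quad g=\frac{\sigma(3-\sigma^2)}2 .$$
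Let $\Gamma=g$ for CSWig and $\Gamma=\sqrt\tau\,g+\omega_1^3+\omega_2^3$ for CSWish. Set
$$w=\frac\kappa4\Big(\frac1{\bar\alpha}+\frac1{\bar\beta}\Big)\Gamma^{2/3},\qquad \ell=\Big(\frac{\log n}n\Big)^{1/3},\qquad \theta_n(\vartheta,c)=\big(\alpha,\beta,\kappa+wc^{1/3}\ell\big).$$
Let $\mathbb P^c$ be the mixture of the laws $\mathbb P_{\theta_n(\vartheta,c)}$ with $\vartheta$ uniform on $\mathcal E$.

All results hold in both models. An event holds w.h.p. if its probability tends to one, and w.o.p. if its complement has probability $O(n^{-k})$ for every $k$. Estimates under $\theta_n(\vartheta,c)$ are uniform over $\vartheta\in\mathcal E$ and over $c$ in compact subsets of the stated range. Constants $C$ do not depend on $n$, which is always taken large.

We begin with the benchmark.

**Theorem 1.2 (Known parameters).** *Let $c>0$ and $\theta=\theta_n(\vartheta,c)$. Under $\mathbb P_\theta$,*
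$$\frac{\log L_\theta}{\log n}\longrightarrow\frac{1+c}{12}\quad\text{in probability},$$
*so strong detection is possible. There are estimators with $(\hat a_\theta\cdot a)^2,(\hat b_\theta\cdot b)^2\ge\ell/C$ w.h.p., and every estimator has expected squared overlap at most $C\ell$.*

**Theorem 1.3 (Parameter-free detection).**

1. *If $c>2d-1$, a parameter-free test achieves strong detection uniformly over $\vartheta\in\mathcal E$ and $\rho\in[\kappa+wc^{1/3}\ell,1]$.*
2. *If $0<c<2d-1$, the law of the data under $\mathbb P^c$ is contiguous to $\mathbb Q$. Thus every test with vanishing size has vanishing average power.*

**Theorem 1.4 (Parameter-free recovery).** *Put*
$$\phi(c)=\frac13+\frac{(2d-1-c)_+}{12}.$$

1. *There are parameter-free estimators such that, for all $c,\delta>0$, w.h.p. under $\mathbb P_{\theta_n(\vartheta,c)}$,*
$$\min\{(\hat a\cdot a)^2,(\hat b\cdot b)^2\}\ge n^{-\phi(c)-\delta}.$$
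2. *For all $c,\delta>0$ and all parameter-free estimators, w.h.p. under $\mathbb P^c$,*
$$(\hat a\cdot a)^2+(\hat b\cdot b)^2\le n^{-\phi(c)+\delta}.$$

With both strengths unknown, the exponent therefore moves linearly from $7/12$ to $1/3$ as $c$ runs from $0$ to $3$. Estimation of the strengths has a discontinuous transition instead.

**Theorem 1.5 (Estimating the strengths).**

1. *If $c>2d-1$, a parameter-free estimator satisfies $|\hat\vartheta-\vartheta|\le n^{-1/6+\delta}$ w.h.p. under $\mathbb P_{\theta_n(\vartheta,c)}$, for every $\delta>0$. No estimator improves the exponent $1/6$ uniformly on $\mathcal E$.*
2. *If $0<c<2d-1$, then $\mathbb P^c(|\hat\vartheta-\vartheta|\le r_n)\to0$ for every estimator and every sequence $r_n\to0$.*

### 1.3. Related work and connections to our approach

The closest results are [DHL, Theorems 1.4 and 1.5], which require a fixed margin above $\kappa$. Known-parameter thresholds are obtained in [YLS, Li, YSL], the last for any fixed number of views. These works do not treat a vanishing margin.

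For a single view, likelihood ratios below the threshold are analyzed in [JO, EKJ]. Their near-critical null fluctuations are obtained in [La, JKOP] from a one-matrix contour integral. Du and Huang [DH] use such an integral to establish the overlap scale $n^{-1/3}$ in the critical Sherrington–Kirkpatrick model. The term $\frac1{12}\log n$ already appears in these papers. A single-view threshold is one point, however, whereas the cost studied here comes from searching along a critical surface. A classical instance of a cost of adaptation in testing is [Sp].

Several tools are borrowed. Reading the likelihood ratio from posterior overlaps follows [EKJ], and the martingale formulation goes back to [CN]. Averaging posterior covariances over the observation time is the stochastic localization idea of [El]. Our overlap identities are Gaussian-prior relatives of the cavity identities in [Ta, §11.7], and we close them with a differential inequality in the spirit of [AB]. The scale-by-scale truncation in Section 5 is modeled on the treatment of multiplicative chaos in [Be].

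### 1.4. Proof outline

The following count explains the results. Strengths closer than about $n^{-1/6}$ cannot be distinguished, so there are about $n^{d/6}$ candidates. The true candidate has likelihood ratio $n^{(1+c)/12}$, and the others contribute about $n^{d/6}$ in total. The truth thus has posterior weight about $n^{-(2d-1-c)_+/12}$, and the best squared overlap is $n^{-1/3}$ times this weight.

Section 2 puts the two models in a common form. Sections 3 and 4 analyze the posterior for known parameters. Section 5 compares different parameters. Section 6 constructs the procedures, and Section 7 proves the lower bounds.

### 1.5. Extensions and open questions

Our procedures use exact likelihoods and posterior moments, and we make no claim about their running time. A Tracy–Widom heuristic, which we do not prove, suggests that a scan of top eigenvalues alone needs $c>2d$. It would be interesting to reach $2d-1$ with a simple spectral statistic. We also leave open detection at $c=2d-1$, and strengths that approach the single-view threshold.

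## 2. Overlap geometry

Let $X_{(1)}\in\mathbb R^{m\times2}$ have independent $\mathcal N(0,1/m)$ entries. With $f_1=(1,0)^\top$ and $f_2=(\rho,\sqrt{1-\rho^2})^\top$, write $a=X_{(1)}f_1$ and $b=X_{(1)}f_2$. Put $X=X_{(1)}$ for CSWig. For CSWish, let $X$ be block diagonal with blocks $X_{(1)}$, $\bar u=u/\sqrt n$ and $\bar v=v/\sqrt n$. The law of $X$ does not depend on $\theta$.

After rescaling, the data are $Y=S+Z$, with $Z$ standard Gaussian and
$$S=S_\theta(X)=\sqrt{n/2}\,(\alpha aa^\top,\beta bb^\top)\quad\text{or}\quad\sqrt n\,(\sqrt\alpha\,\bar ua^\top,\sqrt\beta\,\bar vb^\top).$$

Overlaps $R=X^\top X'$ belong to an algebra $\mathcal A$ of block-diagonal matrices, with $\dim\mathcal A\le6$. If block $i$ of $X$ has $n_i$ rows, define
$$\operatorname{Tr}A=\sum_i\frac{n_i}n\operatorname{tr}A_{(i)},\qquad (A,B)=\operatorname{Tr}A^\top B,\qquad\|A\|^2=(A,A).$$
Let $l_1=\sqrt{\alpha\alpha'}f_1^\top R_{(1)}f_1'$ and $l_2=\sqrt{\beta\beta'}f_2^\top R_{(1)}f_2'$. Then
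$$S_\theta(X)\cdot S_{\theta'}(X')=\tfrac n2\,(R,\mathcal T_{\theta\theta'}R),\tag{2.1}$$
where the symmetric operator $\mathcal T_{\theta\theta'}$ has quadratic form $l_1^2+l_2^2$ for CSWig and $2l_1R_{(2)}+2l_2R_{(3)}$ for CSWish. Let $\lambda_{\theta\theta'}$ be its top eigenvalue, and set $\lambda_\theta=\lambda_{\theta\theta}$. Finally, put $D(\theta,\theta')=|\vartheta-\vartheta'|/\operatorname{diam}\mathcal E$.

**Lemma 2.1.** *The following hold uniformly on $\Theta=\mathcal E\times[\min_{\mathcal E}\kappa,1]$.*

*(a) The eigenvalue $\lambda_\theta$ is simple, with gap at least $1/C$. It has a positive semidefinite unit eigenvector $J$, and $\gamma:=\operatorname{Tr}J^3\asymp1$. Also $\partial_\rho\lambda_\theta\asymp1$, and $\lambda_\theta=1$ at $\rho=\kappa$.*

*(b) At $\theta=\theta_n(\vartheta,c)$, we have $n(\lambda_\theta-1)^3=(c+o(1))\gamma^2\log n$.*

*(c) $\lambda_{\theta\theta'}\le1-D(\theta,\theta')^2/C+C(|\rho-\kappa|+|\rho'-\kappa'|)$.*

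*Proof.* The functionals $l_1,l_2$ have Gram matrix
$$N=\tau\begin{pmatrix}\alpha\alpha'&\sqrt{\alpha\alpha'\beta\beta'}\,\rho\rho'\\ \sqrt{\alpha\alpha'\beta\beta'}\,\rho\rho'&\beta\beta'\end{pmatrix}.$$
The nonzero eigenvalues of $\mathcal T$ are those of $N$ for CSWig, and their positive and negative square roots for CSWish.

For $\theta=\theta'$, let $(\omega_1,\omega_2)$ be the unit Perron vector of $N$. At $\rho=\kappa$ it is the vector of Section 1.2, with eigenvalue one. Put
$$J_0=\sqrt{\tau/\|N\|_{\rm op}}\,(\alpha\omega_1f_1f_1^\top+\beta\omega_2f_2f_2^\top),$$
so that $\operatorname{tr}J_0^2=1$. Substitution gives $J=J_0$ for CSWig and $J=2^{-1/2}\operatorname{diag}(\sqrt\tau J_0,\omega_1,\omega_2)$ for CSWish. Part (a) follows by compactness.

At $\rho=\kappa$ we have $\operatorname{tr}J_0=\sigma$, and hence $\operatorname{tr}J_0^3=g$. Thus $\gamma=\Gamma$ or $\gamma=2^{-3/2}\Gamma$, respectively. Moreover,
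$$\partial_\rho\|N\|_{\rm op}=4\tau\alpha\beta\kappa\,\omega_1\omega_2=\frac{4\bar\alpha\bar\beta}{\kappa(\bar\alpha+\bar\beta)}.$$
Therefore $w\,\partial_\rho\lambda_\theta=\gamma^{2/3}$ in both models, which gives (b).

For (c), by Lipschitz continuity we may take $\rho=\kappa$ and $\rho'=\kappa'$. Since $(1-\tau\alpha\alpha')^2=\bar\alpha\bar\alpha'+\tau(\alpha-\alpha')^2$, and likewise for $\beta$,
$$\det(I-N)=(1-\tau\alpha\alpha')(1-\tau\beta\beta')-\sqrt{\bar\alpha\bar\alpha'\bar\beta\bar\beta'}\ge D^2/C .$$
The matrix $I-N$ has positive diagonal, and $N\succeq0$. Hence $1-\|N\|_{\rm op}\ge\det(I-N)$. ∎

Let $\eta_0=n^{-0.45}$ and $\mathcal G=\{X:\|X^\top X-I\|\le\eta_0\}$. Every moment norm of $\|X^\top X-I\|$ is $O(n^{-1/2})$, so $X\in\mathcal G$ w.o.p.

**Lemma 2.2.** *Let $X,X'$ be independent. The law of $R$, restricted to $X,X'\in\mathcal G$, has bounded support and density at most*
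$$Cn^{\dim\mathcal A/2}\exp\big(-\tfrac n2(1-C\eta_0)\|R\|^2-n\|R\|^4/C\big).\tag{2.2}$$
*Consequently, if $\lambda_{\theta\theta'}\le1-\varepsilon$ with $\varepsilon\ge n^{-0.4}$, then*
$$\mathbb E\big[e^{S\cdot S'};\,X,X'\in\mathcal G,\ n\|R\|^2\ge T\big]\le C\varepsilon^{-3}e^{-\varepsilon T/8}.\tag{2.3}$$

*Proof.* Write each block as $OG^{1/2}$, where $O$ is a Haar frame independent of the Gram matrix $G$. For a block with $k\le2$ columns, $\hat R=O^\top O'$ is a corner of a Haar orthogonal matrix. Its density is $\det(I-\hat R^\top\hat R)^{(n_i-2k-1)/2}$ times a constant of order $n^{k^2/2}$ [Ea, Chapter 7]. We have
$$\log\det(I-\hat R^\top\hat R)\le-\|\hat R\|_F^2-\tfrac14\|\hat R\|_F^4 .$$
On $\mathcal G$, the map $\hat R\mapsto G^{1/2}\hat RG'^{1/2}$ is within $C\eta_0$ of the identity. This proves (2.2). For (2.3), the combined exponent from (2.1) and (2.2) is at most $-n\varepsilon\|R\|^2/4$. ∎

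For any prior on $(\theta,X)$ and any event $\mathcal B$ concerning two posterior samples,
$$\mathbb P(\mathcal B)\le\big(\mathbb E_{\rm prior\otimes prior}[e^{S\cdot S'};\mathcal B]\big)^{1/2}.\tag{2.4}$$
Indeed, let $L$ be the likelihood ratio and $I_{\mathcal B}\le L^2$ the unnormalized posterior mass of $\mathcal B$. Then $\mathbb P(\mathcal B)=\mathbb E_{\mathbb Q}[I_{\mathcal B}/L]\le\mathbb E_{\mathbb Q}\sqrt{I_{\mathcal B}}$, and Jensen's inequality applies.

## 3. Overlap moment bounds

Fix $\theta\in\Theta$. In this section and the next, divide $S$ by $\sqrt{\lambda_\theta}$ and $\mathcal T$ by $\lambda_\theta$. Observe $Y_s=sS+Z_s$, where $Z_s$ is a Brownian motion. The original experiment corresponds to $s=\lambda_\theta$. We consider $0\le s\le1+C_0\ell$ for an arbitrary fixed $C_0$. All estimates are uniform in $\theta$ and $s$.

Let $X^0$ be the truth and $X^1,X^2,\dots$ posterior samples. Given $Y_s$, all these replicas, including $X^0$, are i.i.d. We write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for expectation and covariance given $Y_s$. Decompose
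$$R_{ij}=X^{i\top}X^j=q_{ij}J+\tilde R_{ij},\qquad\tilde R_{ij}\perp J .$$
Since $J\succeq0$, we have $q_{ij}=\xi^i\cdot\xi^j$, where $\xi$ lists the entries of $XJ^{1/2}$, with each block weighted by the square root of its weight in $\operatorname{Tr}$. By (2.1),
$$S^1\cdot S^2=\tfrac n2\psi_{12},\qquad\psi_{12}=q_{12}^2+O(\|\tilde R_{12}\|^2).\tag{3.1}$$

We use the standard filtering equations [LS]. Under the planted law there is a Brownian motion $W$ such that, for polynomial $F=F(X)$,
$$d\langle F\rangle=\operatorname{Cov}(F,S)\,dW_s,\qquad d\log L_s=\langle S\rangle\cdot dW_s+\tfrac12|\langle S\rangle|^2ds,\tag{3.2}$$
where $L_s$ is the likelihood ratio at time $s$.

**Lemma 3.1.** *With $\eta=\eta_0+(s-1)_+$, we have $\|\tilde R_{12}\|\le C\eta$ w.o.p.*

*Proof.* Apply (2.4) and (2.2) to the signal $\sqrt sS$. By the spectral gap, the exponent is at most
$$n\big(C\eta\|R\|^2-\|R\|^4/C-\|\tilde R\|^2/C\big)\le n\big(C'\eta^2-\|\tilde R\|^2/C\big).$$
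This is below $-n^{0.1}$ once $\|\tilde R\|$ exceeds a large multiple of $\eta$. ∎

All quantities below have polynomially bounded moments. We may therefore use w.o.p. bounds inside expectations, with an error smaller than every power of $n$.

Fix $A\in\mathcal A$. Let $\partial$ denote differentiation in $X^0$ along $X^1A^\top$, with the noise and the other replicas held fixed. Then $\partial R_{0j}=AR_{1j}$. Put $h_j=(\mathcal TR_{0j},AR_{1j})$.

**Lemma 3.2.** *Let $F=F(X^0,\dots,X^k,Y_s)$ be smooth, with $F$ and its derivatives having all moments. Then*
$$\begin{aligned}\mathbb E\big[((I-s\mathcal T)A,R_{01})F\big]={}&\tfrac1n\mathbb E\,\partial F+s\,\mathbb E\big[F(h_2+\dots+h_k-kh_{k+1})\big]\\&+s\,\mathbb E\big[F\,(\mathcal TR_{01},A(R_{11}-I))\big].\end{aligned}\tag{3.3}$$

*Proof.* Write $\mathbb E[(A,R_{01})F]$ as an integral over independent priors, with the posterior densities of $X^1,\dots,X^k$ as weights. Block $i$ of $X^0$ has variance $1/n_i$, so Gaussian integration by parts replaces the factor $(A,R_{01})$ by $\frac1n\partial$.

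By (2.1), $\partial(S^j\cdot Y_s)=snh_j$. The density of $X^j$ therefore contributes $s(h_j-h_{k+1})$. Finally,
$$h_1=(\mathcal TA,R_{01})+(\mathcal TR_{01},A(R_{11}-I)).\qquad∎$$

For $A=J$ and $j\ge2$,
$$h_j=\gamma q_{0j}q_{1j}+O\big(\|R_{0j}\|\|\tilde R_{1j}\|+\|\tilde R_{0j}\|\|R_{1j}\|\big).\tag{3.4}$$
Define, using Euclidean norms on tensors,
$$K=\langle\xi\xi^\top\rangle,\qquad Q=\operatorname{tr}K^2=\langle q_{12}^2\rangle,\qquad\Delta=|\operatorname{Cov}(\xi\xi^\top,\xi\xi^\top)|^2 .$$
The next lemma says that either $K$ is nearly of rank one or $Q$ grows quickly.

**Lemma 3.3.** *We have*
$$\langle q_{12}^4\rangle\le2Q^2+2\Delta,\qquad Q^2\le\operatorname{tr}K^4+2\Delta,\qquad0\le Q^{3/2}-\operatorname{tr}K^3\le\sqrt{2Q\Delta}.\tag{3.5}$$
*Moreover, $Q$ is a submartingale with drift at least $\frac n4(\Delta-C\langle\|\tilde R_{12}\|^4\rangle)$.*

*Proof.* The symmetric tensor $\langle\xi^{\otimes4}\rangle$ is at distance $\sqrt\Delta$ from $K\otimes K$. This gives the first inequality. By symmetry it also gives
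$$2Q^2-2\operatorname{tr}K^4=\sum_{i,j,k,l}(K_{ij}K_{kl}-K_{ik}K_{jl})^2\le4\Delta .$$
Since $\operatorname{tr}K^4\le\sqrt Q\operatorname{tr}K^3$, we obtain $Q^{3/2}-\operatorname{tr}K^3\le\min\{Q^{3/2},2\Delta/\sqrt Q\}\le\sqrt{2Q\Delta}$.

Let $F_{12}=(\xi^1\xi^{1\top}-K)\cdot(\xi^2\xi^{2\top}-K)$. This function is centered in each replica, and $\langle F_{12}^2\rangle=\langle F_{12}q_{12}^2\rangle=\Delta$. By (3.2), the drift of $Q$ is
$$|\operatorname{Cov}(\xi\xi^\top,S)|^2=\tfrac n2\langle F_{12}\psi_{12}\rangle .$$
Now use (3.1) and Cauchy–Schwarz. ∎

**Lemma 3.4.** *Suppose $\|\tilde R_{12}\|\le C\eta$ w.o.p., where $\eta_0\le\eta\le\zeta\le1$. Put $\hat Q=Q+\zeta^2$. For each fixed real $p\ge-1$,*
$$\Big|\mathbb E\,\hat Q^p\big(\tfrac1n+(s-1)Q-s\gamma Q^{3/2}\big)\Big|\le C\,\mathbb E\,\hat Q^p\Big(\eta\hat Q+\sqrt{\hat Q\Delta}+\eta\Delta/\hat Q\Big).\tag{3.6}$$

*Proof.* Use (3.3) with $A=J$, $k=1$ and $F=q_{01}\hat Q^p$. Its left side is $(1-s)\mathbb E\,Q\hat Q^p$. By (3.4), the terms in which $Q$ is not differentiated sum to
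$$\mathbb E\,\hat Q^p\big(\tfrac1n-s\gamma\operatorname{tr}K^3+O(\eta\hat Q)\big).$$
Next, $\partial Q$ is the average of $2sn\,q_{23}^2(h_2-h_4)$ over replicas $2,3,4$. The remaining term is therefore
$$2sp\,\mathbb E\,\hat Q^{p-1}\Big(\gamma\operatorname{Cov}(\xi^\top K\xi,\xi^\top K^2\xi)+O\big(\eta\langle\|R_{12}\|^4\rangle\big)\Big).$$
The covariance is at most $Q^{3/2}\sqrt\Delta$ in absolute value. By (3.5), we may bound $\langle\|R_{12}\|^4\rangle$ by $C(\hat Q^2+\Delta)$, and replace $\operatorname{tr}K^3$ by $Q^{3/2}$ within the stated error. ∎

**Proposition 3.5.** *For every integer $p\ge1$,*
$$\mathbb E\|R_{12}\|^{2p}\le C_p\max\{n^{-1/3},s-1\}^{2p},\qquad\mathbb E\|\tilde R_{12}\|^{2p}\le C_pn^{-p}.$$

*Proof.* Take $n^{-1/3}\le\zeta\le C_0\ell$. By Lemma 3.1, we may use $\eta=\zeta$ for $s\le1+2\zeta$.

**Step 1: moments of $Q$.** For $s\in[1,1+2\zeta]$, apply (3.6) with exponent $p-\frac12$. Since $1/n\le\zeta^3\le\zeta\hat Q$,
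$$\mathbb E\hat Q^{p+1}\le C\,\mathbb E\big[\zeta\hat Q^{p+1/2}+\hat Q^p\sqrt\Delta+\hat Q^{p-1}\Delta\big].$$
Let $y(s)=\mathbb E\hat Q^p$, which is nondecreasing. Itô's formula and Lemma 3.3 give
$$\mathbb E\hat Q^{p-1}\Delta\le Cy'/n+C\zeta^4\mathbb E\hat Q^{p-1}.$$
By Young's and Jensen's inequalities,
$$y^{1+1/p}\le\mathbb E\hat Q^{p+1}\le C\zeta^{2p+2}+Cy'/n .$$
Suppose $y^{1+1/p}>2C\zeta^{2p+2}$ at $s=1+\zeta$. Then $(y^{-1/p})'\le-n/C'$ throughout $[1+\zeta,1+2\zeta]$. Positivity of $y^{-1/p}$ forces $y(1+\zeta)^{1/p}\le C'/(n\zeta)\le C'\zeta^2$. In either case, $\mathbb EQ^p\le C\zeta^{2p}$ for $s\le1+\zeta$.

**Step 2: moments of $q_{12}$.** Let $m_p(s)=\mathbb Eq_{12}^{2p}=\mathbb E|\langle\xi^{\otimes2p}\rangle|^2$. By (3.2), $m_p'=\mathbb E|\operatorname{Cov}(\xi^{\otimes2p},S)|^2\ge0$. Also,
$$\tfrac n2\langle q_{12}^{2p}\psi_{12}\rangle=|\langle\xi^{\otimes2p}\otimes S\rangle|^2\le n\langle q_{12}^{2p}\rangle\langle\psi_{12}\rangle+2|\operatorname{Cov}(\xi^{\otimes2p},S)|^2 .$$
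By (3.1), Young's inequality and Step 1 with $2\zeta$, this gives $m_{p+1}\le C\zeta^{2p+2}+Cm_p'/n$ for $s\le1+2\zeta$. Averaging over $[1+\zeta,1+2\zeta]$ yields
$$m_{p+1}(1+\zeta)\le C\zeta^{2p+2}+C\zeta^2m_p(1+2\zeta).$$
Since $m_1=\mathbb EQ$ and $C_0$ is arbitrary, induction gives $m_p(1+\zeta)\le C\zeta^{2p}$. Monotonicity and Lemma 3.1 prove the first claim.

**Step 3: the other directions.** Let $A'\perp J$ be a unit vector, and put $z=(A',R_{01})$. The inverse of $I-s\mathcal T$ on $J^\perp$ is bounded. Apply (3.3) with $A=(I-s\mathcal T)^{-1}A'$ and $F=z^{2p-1}$. Hölder's inequality gives
$$\|z\|_{L^{2p}}^2\le C/n+C\|z\|_{L^{2p}}(\ell^2+\ell n^{-1/2}).$$
Hence $\|z\|_{L^{2p}}\le Cn^{-1/2}$. ∎

In particular, $\|\tilde R_{12}\|\le\eta_0$ w.o.p., and from now on (3.6) is available with $\eta=\eta_0$.

## 4. Analysis of the likelihood ratio

We identify $Q$ on both sides of $s=1$ and then integrate.

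**Lemma 4.1.** *Let $s=1-\varepsilon$ with $n^{-1/3}\le\varepsilon\le1$, and put $\nu=(n\varepsilon)^{-1/2}$. Then*
$$\mathbb E(Q-\nu^2)^2\le\mathbb E(\xi^{0\top}K\xi^0-\nu^2)^2\le C\nu^4(n\varepsilon^3)^{-1/2}.$$

*Proof.* Use (3.3) with $A=J$ and $F=q_{01}^{2p-1}$. The kernel $q_{01}^{2p-1}$ is positive semidefinite, so $\langle q_{01}^{2p-1}q_{02}q_{12}\rangle\ge0$. Dropping this term gives
$$\varepsilon m_p\le Cm_{p-1}/n+C\eta_0(m_p+n^{-p}).$$
Since $\eta_0=o(\varepsilon)$, induction gives $m_p\le C\nu^{2p}$. Thus all moment norms of $\|R_{12}\|$ and $\|R_{11}-I\|$ are $O(\nu)$.

Now take $F=q_{01}$, and then $F=q_{01}q_{02}^2$. We obtain
$$\varepsilon\,\mathbb Eq_{01}^2=\tfrac1n+O(\nu^3),\qquad\varepsilon\,\mathbb Eq_{01}^2q_{02}^2=\tfrac1n\mathbb Eq_{02}^2+O(\nu^5).$$
The first two moments of $\xi^{0\top}K\xi^0$ are therefore $\nu^2(1+O(\nu/\varepsilon))$ and $\nu^4(1+O(\nu/\varepsilon))$. This proves the second inequality. The first is Jensen's inequality. ∎

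Call $s\in[1,1+C_0\ell]$ *good* if $\mathbb E\Delta\le\ell^4(\log n)^{-7/8}$.

**Lemma 4.2.** *The times that are not good have measure $o(\ell)$. At good times,*
$$\mathbb E\big|\gamma\sqrt Q-(s-1)\big|^3=o(\ell^3).$$

*Proof.* Lemma 3.3 and Proposition 3.5 give
$$\int_1^{1+C_0\ell}\mathbb E\Delta\,ds\le C\ell^2/n=C\ell^5/\log n .$$
The first claim follows from Markov's inequality.

We next bound $Q$ from below. Take $s_0=1-n^{-1/3}(\log n)^{1/24}$, with corresponding value $\nu_0^2=n^{-2/3}(\log n)^{-1/24}$. For $s\ge1$,
$$\sqrt{Q_sQ_{s_0}}\ge\operatorname{tr}K_sK_{s_0}=\mathbb E\big[\xi^{0\top}K_{s_0}\xi^0\,\big|\,(Y_t)_{t\le s}\big].$$
By Lemma 4.1, both the right side and $Q_{s_0}$ equal $(1+o_P(1))\nu_0^2$. Hence $Q_s\ge\nu_0^2/2$ w.h.p. With $\zeta^2=\ell^2(\log n)^{-3/4}=o(\nu_0^2)$, we conclude that $\mathbb E[Q/\hat Q]\to1$.

Write $x=\gamma\sqrt Q$ and $\varepsilon=s-1$. At a good time, the right side of (3.6) is $o(\ell^3)$ for $p=0$. For $p=-1$ it is at most
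$$C\big(\eta_0+\sqrt{\mathbb E\Delta}/\zeta+\eta_0\mathbb E\Delta/\zeta^4\big)=o(\ell).$$
These two cases give $\mathbb Ex^3=\varepsilon\mathbb Ex^2+o(\ell^3)$ and $\mathbb Ex\ge\varepsilon-o(\ell)$. Consequently,
$$\mathbb E|x-\varepsilon|^3\le\mathbb E(x-\varepsilon)^2(x+\varepsilon)=\mathbb E[x^3-\varepsilon x^2]+\varepsilon^2(\varepsilon-\mathbb Ex)\le o(\ell^3).\qquad∎$$

**Proposition 4.3.** *Under the planted law, for each $\delta>0$,*
$$\sup_{s<1}\,(1-s)^{(1+\delta)/4}L_s=O_P(1).\tag{4.1}$$
*For $1\le s\le1+C_0\ell$,*
$$\log L_s=\frac{\log n}{12}+\frac{n(s-1)^3}{12\gamma^2}+o_P(\log n).\tag{4.2}$$

*Proof.* By (3.2), $\log L_s=M_s+\frac12[M]_s$, where $M$ is a continuous martingale with $[M]_s=\frac n2\int_0^s\langle\psi_{12}\rangle\,dt$. By Proposition 3.5, replacing $\langle\psi_{12}\rangle$ by $Q$ changes this integral by an amount whose supremum over $s$ has bounded mean. The interval $[1-n^{-1/3},1]$ also contributes a bounded mean. By Lemma 4.1,
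$$\mathbb E\int_0^{1-n^{-1/3}}\Big|nQ-\frac1{1-s}\Big|\,ds\le C\int_{n^{-1/3}}^1(n\varepsilon^3)^{-1/4}\frac{d\varepsilon}\varepsilon\le C .$$
Thus, simultaneously for all $s\le1$,
$$[M]_s=-\tfrac12\log\max\{1-s,n^{-1/3}\}+O_P(1).$$
The exponential supermartingale gives $\mathbb P\big(\sup_s(M_s-\frac\delta2[M]_s)>x\big)\le e^{-\delta x}$. This proves (4.1).

For $s\ge1$, Lemma 4.2 and the bound $\mathbb EQ\le C\ell^2$ give
$$[M]_s-[M]_1=\frac{n(s-1)^3}{6\gamma^2}+o_P(\log n).$$
Since $\mathbb EM_s^2=O(\log n)$, (4.2) follows. ∎

**Proof of Theorem 1.2.** The first claim follows from (4.2) and Lemma 2.1(b). Since $\mathbb E_{\mathbb Q}L_\theta=1$, rejecting when $L_\theta\ge\log n$ achieves strong detection.

Let $x$ be $a$ or $b$, or also $\bar u$ or $\bar v$ for CSWish. The formula for $J$ gives
$$x^1\cdot x^2=j_xq_{12}+O(\|\tilde R_{12}\|),\qquad j_x\asymp1 .$$
Define $K^x,Q^x,\Delta^x$ with $x$ in place of $\xi$. At time $\lambda_\theta$, every estimator satisfies
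$$\mathbb E(\hat x\cdot x)^2\le\mathbb E\sqrt{Q^x}\le C\ell .\tag{4.3}$$

Choose $s\in[\frac{1+\lambda_\theta}2,\lambda_\theta]$ to minimize $\mathbb E\Delta$. This time is good, and $Y_s$ can be simulated from the data with a Brownian bridge. Let $\hat x_\theta$ be a top unit eigenvector of $K^x$ at time $s$.

Proposition 3.5 and Lemma 4.2 give $Q^x\ge\ell^2/C$ w.h.p. They also give $\mathbb E\Delta^x\le C\mathbb E\Delta+C\ell^2/n=o(\ell^4)$. The second inequality of (3.5), applied to $x$, yields
$$\|K^x\|_{\rm op}^2\ge Q^x-2\Delta^x/Q^x .$$
Finally, $(\hat x_\theta\cdot x)^2$ has conditional mean $\|K^x\|_{\rm op}$ and conditional variance at most $\sqrt{\Delta^x}$. Hence
$$(\hat x_\theta\cdot x)^2\ge\ell/C\quad\text{w.h.p.}\tag{4.4}$$
This completes the proof. ∎

## 5. Mismatched parameters

We return to the original normalization. The process is $Y_t=tS+Z_t$, and the data correspond to $t=1$. Put
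$$\Lambda_t(\theta,X)=\exp\big(S\cdot Y_t-\tfrac t2|S|^2\big),\qquad L_\theta(t)=\mathbb E_X\Lambda_t(\theta,X).$$

**Proposition 5.1.** *For bounded $c,c'\ge0$ and $t\in[1,1+\ell]$, the laws of $Y_t$ under $\theta_n(\vartheta,c)$ and $\theta_n(\vartheta',c')$ have total variation distance at most*
$$C\big(\sqrt n\,\ell\,|\vartheta-\vartheta'|+|c^{1/3}-c'^{1/3}|\log n\big).$$

*Proof.* Interpolate linearly in $(\vartheta,c^{1/3})$, and denote derivatives along this path by dots. The distance is at most the integral of $\sqrt{\mathcal I}$, where $\mathcal I$ is the Fisher information. We write the calculation for $t=1$. For other $t$, multiply $S$ by $\sqrt t$.

The score is $\langle\dot S\cdot(Y-S)\rangle$. Integration by parts in $Z$ gives
$$\mathcal I=\mathbb E\big[(\dot S^0\cdot Z)\,\dot S^1\cdot(Y-S^1)\big]=\mathbb E\,\dot S^0\cdot\dot S^1+\mathbb E\big[\dot S^1\cdot(Y-S^1)\ \dot S^0\cdot(S^1-S^2)\big].$$
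In the last term, exchange replicas $0$ and $1$ and integrate by parts again. It becomes
$$\mathbb E\big[\dot S^1\cdot(S^0-S^2)\ \dot S^0\cdot(S^1+S^2-2S^3)\big]\le8\,\mathbb E(\dot S^0\cdot S^1)^2 .$$

Differentiating (2.1) gives $|\dot S^0\cdot\dot S^1|\le Cn|\dot\theta|^2\|R_{01}\|^2$. Since $\lambda_{\theta\theta'}$ is symmetric, its derivative in the first argument on the diagonal is $\dot\lambda_\theta/2$. First-order perturbation of a simple eigenvalue then gives
$$\dot S^0\cdot S^1=\tfrac n4\dot\lambda_\theta\,q_{01}^2+O\big(n|\dot\theta|\|R_{01}\|\|\tilde R_{01}\|\big).$$
By Proposition 3.5, $\mathcal I\le C(n\ell^2|\dot\theta|^2+n^2\ell^4\dot\lambda_\theta^2)$.

Along the path, $|\dot\theta|\le C(|\vartheta-\vartheta'|+\ell|c^{1/3}-c'^{1/3}|)$. Because $\lambda_\theta=1$ on the whole surface $\rho=\kappa$, we also have $|\dot\lambda_\theta|\le C\ell(|\vartheta-\vartheta'|+|c^{1/3}-c'^{1/3}|)$. The result follows from $n\ell^3=\log n$. ∎

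We next bound the total likelihood of the candidates at each distance from the truth.

**Proposition 5.2.** *Fix $c>0$ and $0<\delta<1/10$, and let $\theta^0=\theta_n(\vartheta^0,c)$. Write $D=D(\theta^0,\theta)$. Let $\pi$ be a probability measure on parameters with $0\le\rho-\kappa\le C\ell\log n$, such that $\pi(D\le r)\le Cr^d$ for $r\ge n^{-1/6}$. Under $\mathbb P_{\theta^0}$ there is $H=O_P(1)$ such that*
$$\int_{D\le2n^{-1/6+\delta}}L_\theta\,d\pi\le Hn^{(1+c-2d)/12+3\delta}\tag{5.1}$$
*and, simultaneously for all dyadic $r\in[n^{-1/6+\delta},1/2]$,*
$$\int_{r<D\le2r}L_\theta\,d\pi\le Hr^{d-1/2-3\delta}.\tag{5.2}$$

*Proof.* Put $t_r=1-r^{2+\delta}$. Since $r^{2+\delta}\gg\ell$, we have $1-\lambda_{\theta^0}t_r\ge r^{2+\delta}/2$. For $B\geq1$, let $\Omega_B$ be the event that
$$X^0\in\mathcal G,\qquad L_{\theta^0}\le n^{(1+c)/12+\delta},\qquad L_{\theta^0}(t_r)\le Br^{-1/2-\delta}\ \text{ for all }r .$$
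Proposition 4.3 gives $\lim_{B\to\infty}\liminf_n\mathbb P_{\theta^0}(\Omega_B)=1$. For any nonnegative function $F$ of $Y_t$,
$$\mathbb E_{\theta^0}[F;\,L_{\theta^0}(t)\le x]\le x\,\mathbb E_{\mathbb Q}F.\tag{5.3}$$
Taking $t=1$, the integral in (5.1) has expectation at most $Cn^{(1+c-2d)/12+3\delta}$ on $\Omega_B$.

The integral in (5.2) is an integral of $\Lambda_1(\theta,X)$. With $R=X^{0\top}X$, split it into three parts, and bound their expectations on $\Omega_B$.

- **The part $X\notin\mathcal G$.** By (5.3), its expectation is smaller than every power of $n$.
- **The part $X\in\mathcal G$, $n\|R\|^2>r^{-2-\delta}$.** Here $\mathbb E[\Lambda_1\mid X^0]=e^{S\cdot S^0}$, and Lemma 2.1(c) gives $\lambda_{\theta^0\theta}\le1-r^2/C$. By (2.3), the expectation is at most $Cr^{-6}\exp(-r^{-\delta}/C)$.
- **The remaining part.** Here $(1-t_r)S\cdot S^0\le C$, so
$$\mathbb E\big[\Lambda_1\mid X^0,(Y_t)_{t\le t_r}\big]=\Lambda_{t_r}e^{(1-t_r)S\cdot S^0}\le C\Lambda_{t_r}.$$
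Keep only the constraint on $L_{\theta^0}(t_r)$ from $\Omega_B$, and apply (5.3) at time $t_r$. The expectation is at most $CBr^{d-1/2-\delta}$.

Let $H$ be the sum of all the integrals in (5.1) and (5.2), each divided by its stated power of $n$ or $r$. Summing over dyadic $r$ gives $\mathbb E[H;\Omega_B]\le CB$. Hence $H=O_P(1)$. ∎

## 6. Parameter-free detection and recovery

Let $\mathcal N_n$ be a maximal $(n^{-1/6}/\log n)$-separated subset of $\mathcal E$. Define the grid
$$\mathcal Z_n=\big\{\theta_n(\vartheta,c):\ \vartheta\in\mathcal N_n,\ c^{1/3}\in(\log n)^{-2}\mathbb Z\cap[0,\log n]\big\}.$$
It has $n^{d/6+o(1)}$ points, and its uniform measure satisfies the hypotheses of Proposition 5.2.

Suppose the truth is $\theta^0=\theta_n(\vartheta^0,c)$. Obtain $\theta'\in\mathcal Z_n$ by rounding $\vartheta^0$ and $c^{1/3}$. By Proposition 5.1, the laws of the data under $\theta^0$ and $\theta'$ are $o(1)$ apart. Theorem 1.2 and Proposition 5.2 therefore give, for every $\delta>0$ and w.h.p. under $\theta^0$,
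$$L_{\theta'}\ge n^{(1+c)/12-\delta},\qquad\sum_{\theta\in\mathcal Z_n}L_\theta\le n^{\max\{2d,1+c\}/12+\delta}.\tag{6.1}$$

**Proof of Theorem 1.3(1).** Reject when $\max_{\mathcal Z_n}L_\theta\ge|\mathcal Z_n|\log n$. The size is at most $1/\log n$. By (6.1), the power tends to one uniformly for $\kappa+wc^{1/3}\ell\le\rho\le\kappa+C_1\ell$, for any fixed $C_1$.

A second test covers larger correlations. Choose $C_1$ so that $\rho\ge\kappa+C_1\ell$ implies $\lambda_\theta\ge s_1:=1+(100\gamma^2)^{1/3}\ell$. By (4.2), $L_{s_1}\ge n^8$ w.h.p. Since $\mathbb E_\theta[L_{s_1}/L_\theta]=1$, also $L_\theta\ge n^7$ w.h.p.

Take an $n^{-2}$-net of this parameter region, with $O(n^6)$ points, and reject also when $L_\theta\ge n^7$ at one of them. This adds $O(1/n)$ to the size. The power tends to one throughout the region, because
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\tilde\theta})\le\mathbb E|S_\theta-S_{\tilde\theta}|\le C\big(n|\theta-\tilde\theta|\big)^{1/2}$$
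for the laws of the data. ∎

**Proof of Theorem 1.5(1).** Maximize $L_\theta$ over $\mathcal Z_n$. By (5.2), the grid points with $D>2n^{-1/6+\delta}$ have total likelihood $O_P(|\mathcal Z_n|)$. Since $1+c>2d$, (6.1) shows that this total is w.h.p. less than $L_{\theta'}$. The maximizer thus has $D\le2n^{-1/6+\delta}$, for every small $\delta>0$.

For optimality, Proposition 5.1 shows that two strengths at distance $n^{-1/6}/\log n$ produce data laws that are $o(1)$ apart. ∎

**Proof of Theorem 1.4(1).** Let $G_\theta$ be independent standard Gaussians. Let $\hat a$ be the unit vector in the direction of
$$z=\sum_{\theta\in\mathcal Z_n}G_\theta\sqrt{L_\theta}\,\hat a_\theta ,$$
where $\hat a_\theta$ is the estimator of Section 4. Define $\hat b$ in the same way.

We first show that $\hat a_{\theta'}$ is accurate under $\theta^0$. Closeness of the data laws does not give this directly, since the overlap involves the hidden spike. For the proof only, we therefore extend the observation to time $1+\ell$.

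Let $x=a$ for CSWig and $x=\bar u$ for CSWish. Let $E$ be the first matrix of $Y_{1+\ell}-Y_1$. Under either parameter,
$$T:=\frac{\hat x_{\theta'}^\top E\,\hat a_{\theta'}}{\ell\sqrt n}=k_\alpha\,(\hat x_{\theta'}\cdot x)(\hat a_{\theta'}\cdot a)+O_P\big((n\ell)^{-1/2}\big),$$
where $k_\alpha$ is $\alpha/\sqrt2$ or $\sqrt\alpha$, and $(n\ell)^{-1/2}=o(\ell)$. By (4.4), $|T|\ge\ell/C$ w.h.p. under $\theta'$. Since $Y_{1+\ell}$ is sufficient for the extended observation, Proposition 5.1 transfers this event to $\theta^0$. Together with (4.3) for $x$, this gives
$$(\hat a_{\theta'}\cdot a)^2\ge\ell/\log n\quad\text{w.h.p. under }\theta^0 .$$

Now condition on everything except the $G_\theta$. The variable $z\cdot a$ is centered Gaussian with variance at least $L_{\theta'}(\hat a_{\theta'}\cdot a)^2$, and $|z|^2$ has mean $\sum L_\theta$. Hence, w.h.p.,
$$(\hat a\cdot a)^2\ge n^{-\delta}\,\frac\ell{\log n}\,\frac{L_{\theta'}}{\sum L_\theta}\ge n^{-\phi(c)-4\delta},$$
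by (6.1). The argument for $\hat b$ uses the second matrix. ∎

## 7. Lower bounds

Throughout this section we work under $\mathbb P^c$. Let $\pi$ be its prior on $\theta$, let $\bar L=\int L_\theta\,d\pi$, and let $d\mu=\bar L^{-1}L_\theta\,d\pi$ be the posterior. Proposition 5.2 applies to $\pi$. Also $\bar L^{-1}=O_P(1)$, since this variable has mean one.

### 7.1. Impossibility of detection and of estimating the strengths

Assume $c<2d-1$, and choose $\delta<1/10$ so that the exponent in (5.1) is negative.

**Proof of Theorem 1.3(2).** Summing (5.1) and (5.2) gives $\bar L=O_P(1)$. Every event $\mathcal B$ of the data satisfies
$$\mathbb P^c(\mathcal B)\le x\,\mathbb Q(\mathcal B)+\mathbb P^c(\bar L>x),$$
which proves contiguity. ∎

**Proof of Theorem 1.5(2).** By (5.1) and (5.2), the posterior mass of the ball of radius $2r_n$ about the truth tends to zero in probability, and hence in mean. The truth $\vartheta^0$ and a posterior sample $\vartheta^1$ are conditionally i.i.d. Jensen's inequality therefore gives
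$$\mathbb P^c(|\hat\vartheta-\vartheta^0|\le r_n)^2\le\mathbb P^c(|\vartheta^0-\vartheta^1|\le2r_n)\longrightarrow0.\qquad∎$$

### 7.2. The recovery exponent

We must rule out a single vector that is well aligned with the posteriors of many candidates at once. Let $\langle\cdot\rangle_\theta$ denote the posterior computed with parameter $\theta$. Put
$$\mathsf K_\theta=\langle XX^\top\rangle_\theta,\qquad\Xi(\theta,\theta')=\|\mathsf K_\theta^{1/2}\mathsf K_{\theta'}^{1/2}\|_{\rm op}.$$
With $r_*=n^{-1/6}\log n$ and $\bar D=\max\{D,r_*\}$, define
$$\chi(\theta,\theta')=n^{-7/12}\bar D(\theta,\theta')^{-3/2}\le n^{-1/3}.$$

**Lemma 7.1.** *If $\theta$ is the true parameter, then for every $\delta>0$, w.h.p.,*
$$\int\Xi(\theta,\theta')\,d\mu(\theta')\le n^\delta\int\chi(\theta,\theta')\,d\mu(\theta').$$

*Proof.* Write $F\prec F'$ if $|F|\le n^{\delta'}F'$ w.o.p. for every $\delta'>0$.

**Step 1: pairwise overlaps.** Two samples $(\theta^i,X^i)$ and $(\theta^j,X^j)$ from the full posterior satisfy
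$$\|R_{ij}\|\prec n^{-1/2}/\bar D(\theta^i,\theta^j).\tag{7.1}$$
When $D\ge r_*$, this follows from Lemma 2.1(c), (2.3) and (2.4).

When $D<r_*$, note that $\|R_{ij}\|^{2p}=\Phi(X^i)\cdot\Phi(X^j)$ for a polynomial map $\Phi$. By Jensen's inequality and Proposition 3.5,
$$\mathbb E\|R_{ij}\|^{2p}=\mathbb E\big|\mathbb E[\Phi\mid Y]\big|^2\le\mathbb E\big|\mathbb E[\Phi\mid Y,\theta]\big|^2\le C_p\ell^{2p}.$$
This gives (7.1) in that case. Proposition 3.5 also gives (7.1) for two samples drawn with one common parameter from $\mu$.

**Step 2: a cycle of four replicas.** Let $(\theta,X^0)$ be the truth. Draw $\theta'$ from the probability measure $\mu^\theta\propto\chi(\theta,\cdot)\mu$. Then draw $X^2$ from $\langle\cdot\rangle_\theta$ and $X^1,X^3$ from $\langle\cdot\rangle_{\theta'}$, independently. We have
$$\Xi(\theta,\theta')^4\le\operatorname{tr}(\mathsf K_\theta\mathsf K_{\theta'})^2=\mathbb E\big[\operatorname{tr}(R_{01}R_{12}R_{23}R_{30})\mid Y,\theta,\theta'\big].$$
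The ratio of the two integrals in the lemma is $\int(\Xi/\chi)\,d\mu^\theta$. By Jensen's and Markov's inequalities, it suffices to prove
$$\mathbb E\big[\chi^{-4}\operatorname{tr}(R_{01}R_{12}R_{23}R_{30})\big]\le n^{o(1)}.\tag{7.2}$$
The density $d\mu^\theta/d\mu$ is at most $n$, so (7.1) remains valid for these samples. Write $r=D(\theta,\theta')$. On $\{r<r_*\}$, (7.1) already gives (7.2).

**Step 3: cancellation at larger distances.** Relative to $\chi(\theta,\theta')\pi(d\theta')$ and the Gaussian priors, the samples have density
$$\frac{\Lambda_1(\theta,X^2)}{L_\theta}\cdot\frac{\Lambda_1(\theta',X^1)\Lambda_1(\theta',X^3)}{L_{\theta'}\int\chi(\theta,\theta'')L_{\theta''}\,d\pi(\theta'')}.$$
Repeat the proof of Lemma 3.2 with $\theta,\theta'$ held fixed. The three denominators produce three further replicas: $X^4$ with parameter $\theta$, $X^5$ with parameter $\theta'$, and $X^6$ with a fresh parameter from $\mu^\theta$. For $A=A(\theta,\theta')$ we obtain
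$$\begin{aligned}\mathbb E\big[((I-\mathcal T_{\theta\theta'})A,R_{01})F\big]={}&\tfrac1n\mathbb E\,\partial F+\mathbb E\big[F(h_2+h_3-h_4-h_5-h_6)\big]\\&+\mathbb E\big[F\,(\mathcal T_{\theta\theta'}R_{01},A(R_{11}-I))\big],\end{aligned}$$
where now $h_j=(\mathcal T_{\theta\theta^j}R_{0j},AR_{1j})$.

The trace in (7.2) is a sum of boundedly many terms $(A',R_{01})F$. In each, $A'$ is fixed and $F$ is a product of one entry from each of $R_{12},R_{23},R_{30}$. Choose
$$A=\mathbf 1_{\{r\ge r_*\}}\,\chi^{-4}(I-\mathcal T_{\theta\theta'})^{-1}A'.$$
By Lemma 2.1(c), $\|A\|\le C\chi^{-4}r^{-2}=Cn^{7/3}r^4$ on $\{r\ge r_*\}$.

By (7.1), $F\prec n^{-3/2}r^{-3}$. For $2\le j\le6$, the parameter $\theta^j$ is at distance at least $r/2$ from one of $\theta,\theta'$. Hence $\|R_{0j}\|\|R_{1j}\|\prec n^{-5/6}r^{-1}$. The three kinds of terms on the right therefore satisfy
$$\begin{aligned}
n^{-1}\partial F&\prec n^{-1}\|A\|\,\|R_{12}\|\|R_{23}\|\|R_{13}\|\prec r^2,\\
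Fh_j&\prec n^{7/3}r^4\cdot n^{-3/2}r^{-3}\cdot n^{-5/6}r^{-1}=1,\\
|F|\,\|A\|\,\|R_{01}\|\|R_{11}-I\|&\prec n^{-1/6}.
\end{aligned}$$
Since $r\le1$, this proves (7.2). ∎

**Proof of Theorem 1.4(2).** Let $\theta$ be the truth. By Proposition 5.2,
$$\int\chi\,d\mu\le\frac{CH}{\bar L}\Big(n^{-1/3+(1+c-2d)/12+3\delta}+n^{-7/12}\sum_rr^{d-2-3\delta}\Big).$$
The sum runs over dyadic $r\ge n^{-1/6}$, so the second term in parentheses is at most $Cn^{-1/3-(2d-1)/12+\delta}$. We also have $\int\chi\,d\mu\le n^{-1/3}$. By Lemma 7.1, the truth therefore belongs w.h.p. to the data-dependent set
$$\mathcal H=\Big\{\theta:\int\Xi(\theta,\theta')\,d\mu(\theta')\le n^{-\phi(c)+5\delta}\Big\}.$$

For vector-valued $f\in L^2(\mathcal H,\mu)$, let $\mathsf Tf=\int_{\mathcal H}\mathsf K_\theta^{1/2}f(\theta)\,d\mu$. The operator $\mathsf T^*\mathsf T$ has kernel $\mathsf K_\theta^{1/2}\mathsf K_{\theta'}^{1/2}$. Schur's test gives
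$$\Big\|\int_{\mathcal H}\mathsf K_\theta\,d\mu\Big\|_{\rm op}=\|\mathsf T^*\mathsf T\|_{\rm op}\le n^{-\phi(c)+5\delta}.$$
Both $aa^\top$ and $bb^\top$ are dominated by $X_{(1)}X_{(1)}^\top$. Every pair of estimators thus satisfies
$$\mathbb E\big[(\hat a\cdot a)^2+(\hat b\cdot b)^2;\ \theta\in\mathcal H\big]\le2n^{-\phi(c)+5\delta}.$$
Markov's inequality completes the proof, since $\delta$ is arbitrary. ∎
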